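# Minimax Frequentist Regret of Exact Thompson Sampling on Sparse Hypergraphs and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent multi-armed bandit (MAMAB) problem, agents form $\rho$ overlapping groups with $A_{\rm loc}$ local arms in total, and a joint arm earns the sum of its local rewards. Thompson sampling has small Bayesian regret here under every prior. Its known frequentist bounds either alter the sampling rule or grow exponentially in $\rho$. Similar gaps persist in linear bandits and reinforcement learning.

We show that the choice of prior alone closes these gaps. In every compact model with continuous likelihoods, there is a prior under which the worst-case frequentist regret of exact Thompson sampling exceeds its own Bayesian regret by an arbitrarily small amount. Hence any Bayesian bound valid for all priors is a frequentist bound for some prior.

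For MAMAB with Bernoulli rewards we obtain regret $\sqrt{2\rho A_{\rm loc}T}$, and minimax optimality up to a constant on every sparse hypergraph. A single horizon-free prior gives both $\tilde O(\sqrt{\rho A_{\rm loc}T})$ and $\tilde O(\rho A_{\rm loc}/\Delta_{\min})$. Exact Thompson sampling also attains $\tilde O(d\sqrt T)$ in linear bandits on any fixed action set, and the minimax rate, up to logarithms, in episodic Markov decision processes. The priors come from a fixed-point theorem, and we do not claim that they can be computed efficiently.

## 1 Introduction

A bandit learner repeatedly chooses an action, observes its random reward, and tries to earn nearly as much as the best action would. In the MAMAB problem an action is a joint arm, with one component for each agent. The agents belong to $\rho$ groups, the hyperedges of a hypergraph, and each group earns a local reward that depends on the arms of its members. The number of joint arms is exponential in the number of agents, while the number $A_{\rm loc}$ of local arms is small when the groups are small.

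Thompson sampling (Thompson 1933) draws an instance from the posterior and plays the action that is best for that instance. We call it *exact* when nothing else is done: one sample is drawn, the likelihood is not tempered, and there is no variance inflation, clipping or bonus. Its *Bayesian* regret averages over instances drawn from the prior. Its *frequentist* regret is measured on each fixed instance.

The Bayesian theory is broad. Short arguments give near-optimal bounds for every prior in many models (Bubeck and Liu 2013; Osband, Russo and Van Roy 2013; Russo and Van Roy 2014, 2016). Verstraeten et al. (2020) gave a Bayesian bound for their multi-agent Thompson sampling (MATS) algorithm.

The frequentist theory has been built one model at a time, and standard priors often fail. Jin, Hsu, Chang and Xu (2024) inflated the posterior variance of MATS by $\log T$ and proved regret $\tilde O(\rho\sqrt{(C^\rho+A_{\rm loc})T})$. They also showed that exponential dependence on $\rho$ occurs under the standard Gaussian prior. With uniform priors, worst-case regret in semi-bandits can be almost linear in $T$ (Zhang and Combes 2021). In linear bandits, inflation costs a factor $\sqrt d$ (Agrawal and Goyal 2013). Even with $K$ independent arms, the Gaussian prior loses a factor $\sqrt{\log K}$ (Agrawal and Goyal 2017).

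Are these failures inherent in posterior sampling, or are they caused by the priors? We prove that a suitable prior removes them. The idea is to move prior mass toward the instances on which the algorithm does worst. Doing so changes the algorithm, and hence changes which instances are worst. At a fixed point of this process the adjustable mass lies on worst instances, so the Bayesian regret controls the worst case.

**Main contributions.**

- We prove a general transfer theorem from Bayesian to frequentist regret (Theorem 1). For one horizon it loses nothing. It also handles countably many criteria at once, and it can repair any full-support prior by reassigning a small fraction of its mass.
- On every hypergraph, exact Thompson sampling with a suitable prior has frequentist regret $O(\sum_e\sqrt{K_eT})$, where $K_e$ is the number of local arms of group $e$ (Theorem 3). There is no exponential or logarithmic factor. The bound is tight up to a constant on sparse hypergraphs (Theorem 5).
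- A single prior, independent of $T$, gives near-minimax regret at every horizon. It also gives polylogarithmic regret on every instance, with polynomial dependence on $\rho$ (Theorem 3).
- The transfer theorem yields minimax rates, up to logarithms, for exact Thompson sampling in linear bandits and episodic Markov decision processes (Theorems 6 and 7).

## 2 Preliminary and Background

**Models.** Instances $\theta$ lie in a compact metric space $\Theta$. Actions and observations lie in standard Borel spaces. In round $t$ the learner plays $a_t$ and observes $o_t\sim P_\theta(\cdot\mid a_t)$. These laws have a jointly measurable density $p_\theta(o\mid a)$ with respect to a fixed $\sigma$-finite measure.

The mean reward $f_\theta(a)$ is bounded and measurable, and $a^*(\theta)$ is a fixed measurable maximizer. We call the model *regular* if

$$\sup_a\Big[\mathrm{TV}\big(P_\theta(\cdot\mid a),P_{\theta'}(\cdot\mid a)\big)+|f_\theta(a)-f_{\theta'}(a)|\Big]\to0\quad\text{as }\mathrm{dist}(\theta,\theta')\to0,\tag{1}$$

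where TV is total variation distance.

**Thompson sampling.** Let $\mathcal H_t=(a_1,o_1,\dots,a_t,o_t)$. The posterior $\pi(\cdot\mid\mathcal H_t)$ is proportional to $\prod_{s\le t}p_\theta(o_s\mid a_s)\,\pi(d\theta)$. We set it to $\pi$ if it cannot be normalized. The algorithm $\mathrm{TS}(\pi)$ draws $\theta_t\sim\pi(\cdot\mid\mathcal H_{t-1})$ and plays $a_t=a^*(\theta_t)$. We write $\mathbb P^\pi_\theta$ and $\mathbb E^\pi_\theta$ for its law and expectation on instance $\theta$.

**Regret.** Let $\Delta_t=f_\theta(a^*(\theta))-f_\theta(a_t)$, and let $\Delta_{\min}$ be the infimum of the positive gaps of $\theta$. Define

$$R_T(\pi,\theta)=\mathbb E^\pi_\theta\sum_{t\le T}\Delta_t,\qquad G_T(\pi,\theta)=\mathbb E^\pi_\theta\sum_{t\le T}\Delta_t^2 .$$

By Cauchy–Schwarz and $\Delta_t\le\Delta_t^2/\Delta_{\min}$,

$$R_T\le\min\{\sqrt{T\,G_T},\ G_T/\Delta_{\min}\},\tag{2}$$

where the second term is omitted if $\Delta_{\min}=0$.

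More generally, a *loss* with horizon $T$ is a bounded measurable function $\ell(\theta,\mathcal H_T)\ge0$ that is continuous in $\theta$, uniformly over histories. Its frequentist and Bayesian risks are

$$L(\pi,\theta)=\mathbb E^\pi_\theta\,\ell(\theta,\mathcal H_T),\qquad \bar L(\pi)=\int L(\pi,\theta)\,\pi(d\theta).$$

In a regular model, $R_T$ and $G_T$ are risks of this kind. A bar always denotes the Bayesian version, and $C$ denotes a universal constant that may change between lines.

**Hypergraphs.** Each agent has a finite set of at least two arms. Group $e\in[\rho]$ has a set $\mathcal A^e$ of $K_e$ local arms, one for each choice of arms by its members, and $A_{\rm loc}=\sum_eK_e$. We write $i\in a$ if the joint arm $a$ uses the local arm $i$.

Pulling $a$ reveals one reward $Y^e$ for each group. Its mean is $\mu_i(\theta)\in[0,1]$, where $i$ is the local arm of $a$ in group $e$. Thus $f_\theta(a)=\sum_{i\in a}\mu_i(\theta)$.

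Each $Y^e-\mu_i(\theta)$ is $\sigma$-subgaussian with $\sigma\le2$. Rewards in the same round may be dependent. Let $v>0$ be an upper bound on $\mathbb E(Y^e-\frac12)^2$. We can take $v=\frac14$ for rewards in $[0,1]$ and $v=\sigma^2+\frac14$ in general.

**Remark.** Bernoulli and Gaussian rewards give regular models. Arbitrary 1-subgaussian rewards with means in $[0,1]$ reduce to a regular model by the rounding device of Agrawal and Goyal (2012): round each reward randomly and without bias to an adjacent integer.

The rounded rewards are $\sqrt{5/4}$-subgaussian. Let $\Theta$ consist of all integer-valued instances with this property. The uniform tail bound gives tightness and uniform integrability, so $\Theta$ is compact in total variation and the means are continuous. Rewards in $[0,1]$ become Bernoulli.

## 3 Thompson Sampling with a Neutral Prior

The construction takes a base prior $\pi_0$ of full support and a finite or countable list of losses $\ell_1,\ell_2,\dots$. It also takes tolerances $\eta_k>0$ and positive weights $w_0,w_1,\dots$ that sum to one.

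**Candidate priors.** For each $k$, cover $\Theta$ by finitely many open balls $U_{k1},U_{k2},\dots$ such that

$$|L_k(\pi,\theta)-L_k(\pi,\theta')|\le\eta_k\quad\text{for all priors }\pi\text{ and all }\theta,\theta'\in U_{kj}.\tag{3}$$

Lemma 8 shows that this is possible. Let $\nu_{kj}=\pi_0(\cdot\mid U_{kj})$. Given one probability vector $x_k=(x_{kj})_j$ for each $k$, define

$$\pi_x=w_0\pi_0+\sum_{k\ge1}w_k\sum_jx_{kj}\nu_{kj},\qquad r_{kj}(x)=\int L_k(\pi_x,\theta)\,\nu_{kj}(d\theta).$$

**Neutrality.** We call $\pi_x$ *neutral* if no ball has more than the average risk:

$$r_{kj}(x)\le\bar r_k(x):=\sum_{j'}x_{kj'}\,r_{kj'}(x)\qquad\text{for all }k,j.\tag{4}$$

The name follows Levin's (1976) neutral measures.

> **Algorithm 1: Thompson Sampling with a Neutral Prior**
>
> 1. **Input:** the model, $\pi_0$, and the losses, tolerances and weights.
> 2. Choose $x$ satisfying (4) and set $\pi=\pi_x$.
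> 3. For $t=1,2,\dots$: draw $\theta_t\sim\pi(\cdot\mid\mathcal H_{t-1})$, play $a^*(\theta_t)$, and observe $o_t$.

**Computation.** Step 2 uses no data. The prior depends on the model, including its hypergraph or action set, but not on the true instance. It generally correlates the local arms, and the number of balls is at least exponential in $A_{\rm loc}$. Algorithm 1 is therefore not a polynomial-time procedure. Proposition 4 gives an efficient alternative with a weaker guarantee.

## 4 Finite-Time Frequentist Regret Analysis

### 4.1 Frequentist Regret Bounds of Exact Thompson Sampling

**Theorem 1 (Transfer).** *In every regular model, and for all inputs as in Section 3, a neutral prior $\pi$ exists. It has a density with respect to $\pi_0$, satisfies $\pi\ge w_0\pi_0$, and obeys*

$$\sup_{\theta\in\Theta}L_k(\pi,\theta)\le\frac{\bar L_k(\pi)}{w_k}+\eta_k\qquad\text{for every }k\ge1.$$

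Take regret as the only loss. Since regret is bounded, choosing $w_1$ near one and $\eta_1$ small gives the following.

**Corollary 2.** *In every regular model, for every $T$ and $\eta>0$, some prior $\pi$ satisfies $\sup_\theta R_T(\pi,\theta)\le\bar R_T(\pi)+\eta$. In particular,*

$$\inf_\pi\ \sup_\theta\ R_T(\pi,\theta)\ \le\ \sup_\pi\ \bar R_T(\pi).$$

For hypergraphs we obtain a worst-case bound and a horizon-free bound.

**Theorem 3.** *Consider a regular MAMAB model on any hypergraph.*

1. *For every $T$ there is a prior $\pi$ such that, for all $\theta$,*
$$R_T(\pi,\theta)\le\sum_{e=1}^\rho\sqrt{8vK_eT}\le\sqrt{8v\rho A_{\rm loc}T}.$$
2. *For every full-support prior $\pi_0$ and every $\alpha\in(0,1)$, there is a prior $\pi\ge(1-\alpha)\pi_0$ such that, for all $\theta$ and all $T\ge16$,*
$$R_T(\pi,\theta)\le\min\Big\{\sqrt{\Gamma_TT},\ \frac{\Gamma_T}{\Delta_{\min}}\Big\},\qquad\Gamma_T=\frac C\alpha\,\rho A_{\rm loc}\log(T)\log(A_{\rm loc}T)(\log\log T)^2 .$$

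For rewards in $[0,1]$, part 1 gives $\sqrt{2\rho A_{\rm loc}T}$. With one group it gives $\sqrt{2KT}$ for the $K$-armed bandit. Earlier minimax-optimal variants of Thompson sampling clip the posterior or mix it with greedy play (Jin et al. 2021, 2023).

Part 2 has the same two forms as the bound of Jin et al. (2024), without the term $C^\rho$. It keeps a fraction $1-\alpha$ of any full-support prior the user prefers.

When $T$ is known and a logarithmic factor is acceptable, an explicit product prior suffices. The next result is an elementary instance of the optimistic priors of Dann et al. (2021).

**Proposition 4.** *Let the rewards be 1-subgaussian with means in $[0,1]$, and let $T\ge\max_eK_e$. Run MATS with a unit-variance Gaussian likelihood and independent priors $\mathcal N(1+\sqrt{T/K_e},\,1)$ on the local arms of group $e$. Its regret is at most*

$$8\log(4A_{\rm loc}T^2)\sum_e\sqrt{K_eT}.$$

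*For every $\epsilon\in[0,1]$, the same bound holds if each sample is replaced by the posterior mean with probability $1-\epsilon$.*

This prior is tuned to $T$, and we have no gap-dependent bound for it.

### 4.2 Technical Challenges and the Proof Outline

Two natural ways of using a Bayesian bound do not give Corollary 2.

1. The regret at $\theta$ is roughly at most $\bar R_T(\pi)/\pi(U)$, where $U$ is a small ball around $\theta$. For every prior, some such ball has mass exponentially small in the dimension.
2. The minimax theorem turns a Bayesian bound into a frequentist bound for a *mixture of policies*. A mixture of Thompson sampling policies need not be a Thompson sampling policy, and $R_T(\pi,\theta)$ need not be convex in $\pi$.

We use continuity in place of convexity. Consider two instances, and raise the weight of the one with larger regret. Either the two regrets meet, or that instance receives all the weight. In both cases the larger regret equals the Bayesian regret.

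The general proof has three steps.

- Every policy behaves similarly on nearby instances, so finitely many balls suffice for each loss.
- The risk averaged over a ball is continuous in the prior. The component $w_0\pi_0$ ensures this even when the adjustable weight of the ball vanishes.
- Nash's (1951) map, which moves weight toward balls with above-average risk, has a fixed point. Every fixed point is neutral.

For a horizon-free prior we transfer the squared gaps $G_T$ instead of the regret. Their Bayesian bound is polylogarithmic in $T$, so it suffices to treat the horizons $2^{2^k}$. The weights then cost only $(\log\log T)^2$, and (2) gives both regret bounds.

### 4.3 Lower Bound on the Worst-Case Regret

**Theorem 5.** *Suppose each group intersects at most $D$ other groups and $T\ge\max_eK_e$. For every algorithm there is an instance with independent Bernoulli rewards on which its regret is at least*

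$$\frac1{32(D+1)}\sum_{e=1}^\rho\sqrt{K_eT}.$$

The proof is a direct sum of the standard construction of Auer et al. (2002). Together with Theorem 3, it shows that exact Thompson sampling is within a factor $32\sqrt2\,(D+1)$ of the minimax regret for Bernoulli rewards on each such hypergraph. This factor does not depend on the number of agents, groups or arms.

## 5 Linear Bandits and Markov Decision Processes

Jin et al. (2024) close by asking about Thompson sampling in richer settings. Theorem 1 applies to two of them without change.

### 5.1 Linear Bandits

Let the action set be a compact subset of the unit ball of $\mathbb R^d$, and let $\Theta$ be the unit ball. The observation is $\langle\theta,a_t\rangle$ plus standard Gaussian noise. This model is regular.

**Theorem 6.** *For every such action set there is a prior $\pi$ such that, for all $\theta$ and all $T\ge16$,*

$$R_T(\pi,\theta)\le C\min\Big\{d\sqrt T\,\log T\,\log\log T,\ \ \frac{(d\log T\,\log\log T)^2}{\Delta_{\min}}\Big\}.$$

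The rate $d\sqrt T$ is unimprovable on the unit ball (Lattimore and Szepesvári 2020, Theorem 24.2). The prior is chosen for the given action set. We claim nothing for action sets chosen after the prior.

### 5.2 Episodic Markov Decision Processes

Consider $S$ states, $A$ actions, $H$ steps per episode, a fixed initial state and known rewards in $[0,1]$. An instance is a collection of transition kernels, one for each step.

A round is an episode, the learner chooses a deterministic policy, and the observation is the trajectory. We take $a^*(\theta)$ to be a policy that is optimal from every state and step. This model is regular, and $\mathrm{TS}(\pi)$ is the posterior sampling algorithm of Osband, Russo and Van Roy (2013).

**Theorem 7.** *Let $\iota=\log(4S^2AH^2T^2)$. For every $T$ there is a prior $\pi$ such that, for all $\theta$,*

$$R_T(\pi,\theta)\le C\big(\iota\sqrt{H^3SAT}+\iota^2H^3S^2A\big).$$

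*A single prior achieves this for all $T\ge2$, with an extra factor $\log^2T$.*

Up to $\iota$, the leading term matches the minimax lower bound $\Omega(\sqrt{H^3SAT})$ of Domingues et al. (2021).

## 6 Conclusion and Future Work

In a regular model, the best frequentist regret of exact Thompson sampling over priors is at most its worst Bayesian regret. On hypergraphs this removes the exponential dependence on the number of groups and gives the minimax rate in the sparse case.

The main question left open is computational. Is there a horizon-free prior with the guarantees of Theorem 3 whose posterior can be sampled in polynomial time on hypergraphs of bounded treewidth? We also do not know whether a horizon-free prior can avoid all logarithmic factors in the worst-case bound.

## Appendix A: Related Works

**Frequentist bounds.** MAMAB is a combinatorial semi-bandit, for which mirror descent attains $O(\sqrt{\rho A_{\rm loc}T})$ with bounded rewards (Audibert, Bubeck and Lugosi 2014). The rates in this paper are known to be achievable. Our contribution is that exact Thompson sampling achieves them.

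The semi-bandit bound of Wang and Chen (2018) has a term exponential in the action size. Zhang and Combes (2024) and Huang, Hu and Pan (2026) obtain polynomial bounds with modified sampling distributions.

In linear bandits, Abeille, Janz and Pike-Burke (2025) obtain $\tilde O(d\sqrt T)$ without inflation on smooth, strongly convex action sets. On general sets, the single-perturbation method of Kitamura, Liu and Szepesvári (2026) has the bound $\tilde O(d^{3/2}\sqrt T)$. In Markov decision processes, Agrawal and Jia (2017) and Tiapkin et al. (2022) act optimistically over several samples.

The closest work on priors is that of Dann et al. (2021) and Zhang (2022). They tilt the distribution toward instances of high value and use tempered likelihoods. The tilt is tuned to the horizon, and the analysis needs a structural decoupling condition. Theorem 1 needs no such condition, preserves constants, and produces horizon-free priors.

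**Bayesian routes to frequentist regret.** Bubeck et al. (2015) and Lattimore and Szepesvári (2019) use minimax duality to show that some policy matches a Bayesian bound. Lattimore and György (2021) and Xu and Zeevi (2023) construct such policies by solving an optimization problem in each round. These policies do not sample from the posterior of one prior. For prediction with a few experts, Gravin, Peres and Sivan (2016) found that the minimax algorithm is probability matching against an optimal adversary.

**Tools.** The fixed-point step is Nash's argument, and can also be viewed as a case of Fan's (1972) inequality. Levin (1976) used a similar argument in algorithmic randomness. Lemma 9 is a form of the sensitivity bound of Simchowitz et al. (2021).

We claim no new technique for the Bayesian bounds in Appendix D. Lemma 10 uses the square-root potential of Lattimore and Szepesvári (2019); see Bubeck and Sellke (2020) for coordinatewise potentials in semi-bandits. Lemmas 11 and 12 use the confidence-set argument of Russo and Van Roy (2014). Lemma 13 adds the variance argument of Azar, Osband and Munos (2017).

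## Appendix B: Table of Notations

| Symbol | Description |
|---|---|
| $\rho,\ K_e,\ A_{\rm loc}$ | numbers of groups, of local arms in group $e$, and of all local arms |
| $\theta,\ \theta_t$ | true instance and posterior sample |
| $\Delta_t$ | gap of the action played in round $t$ |
| $R_T,\ G_T,\ L$ | expected sum of gaps, expected sum of squared gaps, general risk |
| $\bar R_T,\ \bar G_T,\ \bar L$ | the same quantities averaged over the prior |
| $n_{t,i},\ M_{t,i}$ | number of pulls, and sum of centered rewards, of local arm $i$ before round $t$ |
| $\mathsf h^2(P,Q)$ | squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ |
| $Pg,\ \lVert g\rVert_P,\ \mathrm{sd}_P(g)$ | mean, $L^2$ norm and standard deviation of $g$ under $P$ |

## Appendix C: Frequentist Regret Analysis

### C.1 Continuity in the instance

**Lemma 8.** *For every loss and every $\eta>0$ there is $\delta>0$ such that $|L(\pi,\theta)-L(\pi,\theta')|\le\eta$ for all priors $\pi$ whenever $\mathrm{dist}(\theta,\theta')<\delta$.*

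*Proof.* Couple the runs on $\theta$ and $\theta'$ until their observations first differ. For the laws of $\mathcal H_T$ this gives

$$\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le T\sup_a\mathrm{TV}\big(P_\theta(\cdot\mid a),P_{\theta'}(\cdot\mid a)\big).$$

The two risks differ by at most $\|\ell\|_\infty$ times this quantity, plus $\sup_h|\ell(\theta,h)-\ell(\theta',h)|$. Neither bound involves $\pi$. Both tend to zero, by (1) and the definition of a loss. ∎

Since $\Theta$ is compact, finite covers satisfying (3) exist. Each ball has positive mass under $\pi_0$, because $\pi_0$ has full support.

### C.2 Continuity in the prior

**Lemma 9.** *For any priors $\pi$ and $\pi'$, the laws of $\mathcal H_T$ satisfy*

$$\int\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^{\pi'}_\theta)\,\pi(d\theta)\le2T\,\mathrm{TV}(\pi,\pi').$$

*Proof.* For $0\le t\le T$, consider the policy that follows $\mathrm{TS}(\pi)$ through round $t$ and $\mathrm{TS}(\pi')$ afterwards. Consecutive policies differ in the action rule of one round only. Hence

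$$\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^{\pi'}_\theta)\le\sum_{t=1}^T\mathbb E^\pi_\theta\,\mathrm{TV}\big(\pi(\cdot\mid\mathcal H_{t-1}),\pi'(\cdot\mid\mathcal H_{t-1})\big).\tag{5}$$

Fix $t$ and run $\mathrm{TS}(\pi)$. Let $J$ be the joint law of $(\mathcal H_{t-1},\theta)$ when $\theta\sim\pi$, and let $J'$ be this law when $\theta\sim\pi'$. Let $m$ and $m'$ be their history marginals. Both laws use the same policy, so

$$\mathrm{TV}(m,m')\le\mathrm{TV}(J,J')=\mathrm{TV}(\pi,\pi').$$

Bayes' formula does not depend on the policy. Therefore $J=m(dh)\,\pi(d\theta\mid h)$ and $J'=m'(dh)\,\pi'(d\theta\mid h)$. Put $J''=m(dh)\,\pi'(d\theta\mid h)$. Then

$$\int\mathrm{TV}\big(\pi(\cdot\mid h),\pi'(\cdot\mid h)\big)\,m(dh)=\mathrm{TV}(J,J'')\le\mathrm{TV}(J,J')+\mathrm{TV}(m',m)\le2\,\mathrm{TV}(\pi,\pi').$$

Integrating (5) against $\pi$ completes the proof. ∎

### C.3 Proof of Theorem 1

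Let $X$ be the product over $k$ of the simplices containing $x_k$. In the product topology, $X$ is a compact convex subset of a locally convex space.

Let $T_k$ be the horizon of $\ell_k$. Since $\nu_{kj}\le\pi_x/(w_0\pi_0(U_{kj}))$, Lemma 9 gives

$$|r_{kj}(x)-r_{kj}(x')|\le\frac{2T_k\|\ell_k\|_\infty}{w_0\,\pi_0(U_{kj})}\,\mathrm{TV}(\pi_x,\pi_{x'}).$$

Also $\mathrm{TV}(\pi_x,\pi_{x'})\le\sum_kw_k\|x_k-x'_k\|_1$, and the weights are summable. So each $r_{kj}$ is continuous on $X$.

Define a continuous map $F:X\to X$ by

$$g_{kj}(x)=\max\{r_{kj}(x)-\bar r_k(x),0\},\qquad F(x)_{kj}=\frac{x_{kj}+g_{kj}(x)}{1+\sum_{j'}g_{kj'}(x)}.$$

By Lemma 14 it has a fixed point $x$. At this point,

$$g_{kj}(x)=x_{kj}\sum_{j'}g_{kj'}(x)\qquad\text{for all }k,j.\tag{6}$$

Fix $k$. Because $\bar r_k(x)$ is an average, some $j$ has $x_{kj}>0$ and $r_{kj}(x)\le\bar r_k(x)$. For this $j$ the left side of (6) is zero. Hence every $g_{kj'}(x)$ is zero, which is (4).

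Let $\pi=\pi_x$. By construction, $\pi\ll\pi_0$ and $\pi\ge w_0\pi_0$. Since $L_k\ge0$ and $\pi\ge w_k\sum_jx_{kj}\nu_{kj}$, we have $w_k\bar r_k(x)\le\bar L_k(\pi)$.

Every $\theta$ lies in some $U_{kj}$. By (3) and (4),

$$L_k(\pi,\theta)\le r_{kj}(x)+\eta_k\le\bar r_k(x)+\eta_k\le\bar L_k(\pi)/w_k+\eta_k.\qquad∎$$

### C.4 Putting everything together

We use four Bayesian bounds, proved in Appendix D. Each holds for every prior $\pi$, including correlated ones.

**Lemma 10.** *In MAMAB, $\bar R_T(\pi)\le\sum_e\sqrt{8vT(K_e-\sqrt{K_e})}$.*

**Lemma 11.** *In MAMAB, $\bar G_T(\pi)\le C\rho A_{\rm loc}\log(T)\log(A_{\rm loc}T)$ for $T\ge2$.*

**Lemma 12.** *In the linear model, $\bar G_T(\pi)\le Cd^2\log^2T$ for $T\ge2$.*

**Lemma 13.** *In the episodic model, $\bar R_T(\pi)\le C(\iota\sqrt{H^3SAT}+\iota^2H^3S^2A)$.*

*Proof of Theorem 3.* The bound in Lemma 10 does not depend on $\pi$ and is strictly smaller than $\sum_e\sqrt{8vK_eT}$. Corollary 2 therefore gives the first inequality of part 1. The second is Cauchy–Schwarz.

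For part 2, apply Theorem 1 with

$$T_k=2^{2^k},\qquad\ell_k=\sum_{t\le T_k}\Delta_t^2,\qquad w_0=1-\alpha,\qquad w_k=\frac{\alpha}{k(k+1)},\qquad\eta_k=1.$$

Given $T\ge16$, take the least $k$ with $T_k\ge T$. Then $T_k\le T^2$ and $k\le C\log\log T$. By Lemma 11,

$$G_T(\pi,\theta)\le G_{T_k}(\pi,\theta)\le\frac{k(k+1)}\alpha\,\bar G_{T_k}(\pi)+1\le\Gamma_T.$$

Now apply (2). ∎

*Proof of Theorem 6.* Repeat the last argument with $\alpha=\frac12$ and Lemma 12. ∎

*Proof of Theorem 7.* The first claim follows from Corollary 2 and Lemma 13. For the second, apply Theorem 1 to the regrets at horizons $2^k$, with $w_0=\frac12$, $w_k=1/(2k(k+1))$ and $\eta_k=1$. Bound $R_T$ by $R_{2^k}$ for the least $k$ with $2^k\ge T$. ∎

### C.5 Proof of Proposition 4

Let $\lambda_e=\sqrt{T/K_e}\ge1$ and $\iota=\log(4A_{\rm loc}T^2)$. For $i\in\mathcal A^e$ with $n=n_{t,i}$, the sample $\tilde\mu_i$ in round $t$ satisfies

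$$\tilde\mu_i-\mu_i=\frac{\lambda_e+1-\mu_i}{n+1}+\frac{M_{t,i}}{n+1}+\frac{z_i}{\sqrt{n+1}}.$$

Here $z_i$ is standard normal, or zero when the posterior mean is used.

By Lemma 16 and a union bound, with probability at least $1-1/T$ we have $|M_{t,i}|\le\sqrt{2n\iota}$ and $|z_i|\le\sqrt{2\iota}$ for all $i$. The last two terms then have total magnitude at most

$$\sqrt{\frac{8\iota}{n+1}}\le\frac{\lambda_e}{n+1}+\frac{2\iota}{\lambda_e}.$$

Consequently

$$-\frac{2\iota}{\lambda_e}\le\tilde\mu_i-\mu_i\le\frac{3\lambda_e}{n+1}+\frac{2\iota}{\lambda_e}.$$

The arm $a_t$ maximizes the sampled reward, so

$$\Delta_t\le\sum_{i\in a^*}(\mu_i-\tilde\mu_i)+\sum_{i\in a_t}(\tilde\mu_i-\mu_i).$$

Sum over rounds, and use $\Delta_t\le\rho$ when the event above fails. This gives

$$R_T\le\rho+\sum_e\Big(\frac{4\iota T}{\lambda_e}+3\lambda_eK_e(1+\log T)\Big)\le8\iota\sum_e\sqrt{K_eT}.\qquad∎$$

## Appendix D: Proof of Supporting Lemmas

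Throughout this appendix $\theta\sim\pi$ and the learner runs $\mathrm{TS}(\pi)$. Given $\mathcal H_{t-1}$, the instances $\theta$ and $\theta_t$ are independent and identically distributed. In particular, $(\mathcal H_{t-1},\theta)$ and $(\mathcal H_{t-1},\theta_t)$ have the same law.

Since $a_t$ is optimal for $\theta_t$,

$$0\le\Delta_t\le\big[f_\theta(a^*(\theta))-f_{\theta_t}(a^*(\theta))\big]+\big[f_{\theta_t}(a_t)-f_\theta(a_t)\big].$$

Exchanging $\theta$ and $\theta_t$ exchanges the two brackets. Therefore

$$\mathbb E\Delta_t^2\le4\,\mathbb E\big(f_{\theta_t}(a_t)-f_\theta(a_t)\big)^2.\tag{7}$$

### D.1 Proof of Lemma 10

Let $q_{t,i}=\mathbb P(i\in a^*(\theta)\mid\mathcal H_{t-1})$, which also equals $\mathbb P(i\in a_t\mid\mathcal H_{t-1})$. Define

$$\delta_{t,i}=\mathbb E[\mu_i(\theta)\mid\mathcal H_{t-1},\,i\in a^*(\theta)]-\mathbb E[\mu_i(\theta)\mid\mathcal H_{t-1}],$$

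with $\delta_{t,i}=0$ if $q_{t,i}=0$. Since $a_t$ is conditionally independent of $\theta$,

$$\mathbb E[\Delta_t\mid\mathcal H_{t-1}]=\sum_iq_{t,i}\delta_{t,i}.$$

Fix $i\in\mathcal A^e$ with $q_{t,i}>0$, and condition on $\mathcal H_{t-1}$ and $a_t=a$. Let $P$ be the conditional law of $o_t$. Let $Q$ be its law when we also condition on $i\in a^*(\theta)$. Bayes' rule gives $q_{t+1,i}=q_{t,i}\frac{dQ}{dP}(o_t)$, so

$$\mathbb E[\sqrt{q_{t+1,i}}\mid\mathcal H_{t-1},a_t=a]=\sqrt{q_{t,i}}\,\big(1-\tfrac12\mathsf h^2(P,Q)\big).$$

If $i\in a$, then $\delta_{t,i}=(Q-P)(Y^e-\frac12)$, and Lemma 15 gives $\delta_{t,i}^2\le4v\,\mathsf h^2(P,Q)$. The event $i\in a_t$ has conditional probability $q_{t,i}$. Hence

$$\sqrt{q_{t,i}}-\mathbb E[\sqrt{q_{t+1,i}}\mid\mathcal H_{t-1}]\ge\frac{q_{t,i}^{3/2}\delta_{t,i}^2}{8v}.$$

This is trivially true when $q_{t,i}=0$.

Within a group the $q_{t,i}$ sum to one, so $1\le\sum_{i\in\mathcal A^e}\sqrt{q_{t,i}}\le\sqrt{K_e}$. Telescoping gives

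$$\mathbb E\sum_{t\le T}\sum_{i\in\mathcal A^e}q_{t,i}^{3/2}\delta_{t,i}^2\le8v(\sqrt{K_e}-1).$$

By Cauchy–Schwarz,

$$\mathbb E\sum_{t\le T}\sum_{i\in\mathcal A^e}q_{t,i}\delta_{t,i}\le\big(T\sqrt{K_e}\big)^{1/2}\big(8v(\sqrt{K_e}-1)\big)^{1/2}.$$

Summing over groups proves the lemma. ∎

### D.2 Proof of Lemma 11

Let $\iota=\log(2A_{\rm loc}T^2)$. Call an instance *plausible* in round $t$ if, for every $i$ with $n_{t,i}\ge1$, its mean for $i$ is within $\sqrt{2\sigma^2\iota/n_{t,i}}$ of the empirical mean.

By Lemma 16 and a union bound, $\theta$ is implausible with probability at most $1/T$. The same then holds for $\theta_t$. If both are plausible and $n_{t,i}\ge1$,

$$\big(\mu_i(\theta_t)-\mu_i(\theta)\big)^2\le8\sigma^2\iota/n_{t,i}.$$

In all cases the left side is at most one. By (7) and Cauchy–Schwarz,

$$\bar G_T(\pi)\le4\rho\,\mathbb E\sum_{t\le T}\sum_{i\in a_t}\big(\mu_i(\theta_t)-\mu_i(\theta)\big)^2\le4\rho\Big[2\rho+A_{\rm loc}\big(1+8\sigma^2\iota(1+\log T)\big)\Big].$$

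The claim follows from $\rho\le A_{\rm loc}$ and $\sigma\le2$. ∎

### D.3 Proof of Lemma 12

Use Lemma 17 with $\delta=1/T$. Except with probability $2/T$, both $\theta$ and $\theta_t$ lie within $\beta$ of $\hat\theta_t$ in the norm of $\Sigma_t$. In that case

$$\langle\theta_t-\theta,a_t\rangle^2\le4\beta^2\|a_t\|^2_{\Sigma_t^{-1}}.$$

Otherwise the left side is at most 4. By (7),

$$\bar G_T(\pi)\le32+32\beta^2d\log(1+T/d)\le Cd^2\log^2T.\qquad∎$$

### D.4 Proof of Lemma 13

**Decomposition.** In episode $t$, let $P$ and $\tilde P$ be the true and sampled kernels, with optimal value functions $V$ and $\tilde V$. Let $W$ be the value function of the played policy under $P$. All three take values in $[0,H]$.

Let $s_j$ be the state at step $j$. Let $b_{t,j}=(\tilde P-P)\tilde V_{j+1}$, evaluated at the state and action visited at that step. The Bellman equations give

$$(\tilde V_j-W_j)(s_j)=\mathbb E\Big[\sum_{j'\ge j}b_{t,j'}\ \Big|\ \theta,\theta_t,s_j\Big].\tag{8}$$

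Since $\mathbb EV_1(s_1)=\mathbb E\tilde V_1(s_1)$, we have $\bar R_T=\mathbb E\sum_{t,j}b_{t,j}$.

**Confidence sets.** For a triple of step, state and action, let $n$ be the number of earlier visits and $\hat P$ the empirical transition law. Call a kernel $P'$, with optimal value function $V'$, *plausible* if every triple with $n\ge1$ satisfies

$$|(\hat P-P')V'_{j+1}|\le\mathrm{sd}_{P'}(V'_{j+1})\sqrt{2\iota/n}+H\iota/n,\tag{9}$$

$$|\hat P(s')-P'(s')|\le\sqrt{2P'(s')\iota/n}+\iota/n\quad\text{for all }s'.\tag{10}$$

Apply Lemma 18 conditionally on $\theta$, with a union bound over triples, counts and $S+1$ functions. The true kernel is implausible with probability at most $1/(HT)$. The same then holds for $\tilde P$.

Inequality (10) implies $(\sqrt{\hat P(s')}-\sqrt{P'(s')})^2\le6\iota/n$, as one checks separately for $P'(s')\ge\iota/n$ and $P'(s')<\iota/n$. Put $\bar n=\max\{n,1\}$ and $\kappa=24S\iota/\bar n$. If both kernels are plausible and $n\ge1$, any two of $P,\tilde P,\hat P$ have squared Hellinger distance at most $\kappa$.

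**One step.** At the visited triple, define

$$\varsigma=\mathrm{sd}_P(W_{j+1}),\qquad u=\|\tilde V_{j+1}-W_{j+1}\|_P+\|V_{j+1}-W_{j+1}\|_P.$$

Suppose both kernels are plausible and $n\ge1$. The triangle inequality and Lemma 15 give

$$\mathrm{sd}_P(V_{j+1})\le\varsigma+u,\qquad\mathrm{sd}_{\tilde P}(\tilde V_{j+1})\le\varsigma+u+H\sqrt\kappa.$$

Write

$$b_{t,j}=(\tilde P-\hat P)\tilde V_{j+1}+(\hat P-P)V_{j+1}+(\hat P-P)(\tilde V_{j+1}-V_{j+1}).$$

Bound the first two terms by (9). By Lemma 15, the third has magnitude at most $2u\sqrt\kappa+H\kappa$. Lemma 15 also bounds $b_{t,j}$ directly. We obtain

$$|b_{t,j}|\le C\big(\varsigma\sqrt{\iota/\bar n}+u\sqrt\kappa+H\kappa\big),\qquad|b_{t,j}|\le2H\sqrt\kappa.\tag{11}$$

Both bounds also hold when $n=0$, because $|b_{t,j}|\le H$ always.

**Summation.** Let $B=\iota^2H^3S^2A$. Each triple is visited at most once per episode, so

$$\sum_{t,j}1/\bar n\le2HSA\iota,\qquad\sum_{t,j}\kappa\le48B/H^2.$$

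Given $\theta$ and $\theta_t$, the variance of an episode's return is $\mathbb E\sum_j\varsigma^2$, and it is at most $H^2$. Thus $\mathbb E\sum_{t,j}\varsigma^2\le TH^2$.

The second bound in (11), together with the failure probability $2/(HT)$, gives $\mathbb E\sum_{t,j}b_{t,j}^2\le CB$. By (8) and Cauchy–Schwarz,

$$\mathbb E\sum_{t,j}(\tilde V_j-W_j)^2(s_j)\le CH^2B.$$

Next, $0\le V_j-W_j\le H$, and $V_j-W_j\ge P(V_{j+1}-W_{j+1})$ at the played action. Hence $\mathbb E(V_j-W_j)(s_j)\le\mathbb E\Delta_t$, and

$$\mathbb E\sum_{t,j}(V_j-W_j)^2(s_j)\le H^2\bar R_T.$$

Therefore $\mathbb E\sum_{t,j}u^2\le CH^2(B+\bar R_T)$.

Finally, sum the first bound in (11) and apply Cauchy–Schwarz. Episodes with an implausible kernel contribute at most $2H$ in expectation. We get

$$\bar R_T\le C\Big(\iota\sqrt{H^3SAT}+\sqrt{B(B+\bar R_T)}+B\Big).$$

Solving for $\bar R_T$ proves the lemma. ∎

## Appendix E: Proof of the Lower Bound

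*Proof of Theorem 5.* Color the groups with $D+1$ colors so that intersecting groups receive different colors. Some color class $\mathcal M$ satisfies

$$\sum_{e\in\mathcal M}\sqrt{K_e}\ge\frac1{D+1}\sum_e\sqrt{K_e}.$$

For each $e\in\mathcal M$, choose $i_e\in\mathcal A^e$ uniformly and independently. Give it mean $\frac12+\gamma_e$, where $\gamma_e=\frac18\sqrt{K_e/T}$. Give every other local arm mean $\frac12$.

The groups in $\mathcal M$ are disjoint, so one joint arm contains all the $i_e$. If $N_i$ counts the pulls of $i$, the expected regret is $\sum_{e\in\mathcal M}\gamma_e(T-\mathbb EN_{i_e})$.

Fix $e$ and condition on the choices in the other groups. Let $\mathbb P_i$ be the law of the history when $i_e=i$, and let $\mathbb P_0$ be the law when no arm of group $e$ is raised. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-4\gamma_e^2)\,\mathbb E_0N_i\le4\gamma_e^2\,\mathbb E_0N_i.$$

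By Pinsker's and Jensen's inequalities,

$$\frac1{K_e}\sum_{i\in\mathcal A^e}\mathbb E_iN_i\le\frac T{K_e}+T\gamma_e\sqrt{\frac{2T}{K_e}}\le\frac{3T}4.$$

So each $e\in\mathcal M$ contributes at least $\gamma_eT/4=\sqrt{K_eT}/32$ to the average regret. Some instance has regret at least the average. ∎

## Appendix F: Auxiliary Lemmas

**Lemma 14 (Schauder–Tychonoff).** *Every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

**Lemma 15.** *For probability measures $P,Q$ and a function $g$,*

$$|(P-Q)g|\le\mathsf h(P,Q)\big(\|g\|_P+\|g\|_Q\big),\qquad\|g\|_Q\le\|g\|_P+\|g\|_\infty\,\mathsf h(P,Q).$$

*Proof.* For the first inequality, factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and use Cauchy–Schwarz. The second is the triangle inequality for $g\sqrt{dP}$ and $g\sqrt{dQ}$. ∎

**Lemma 16.** *In MAMAB, for any policy, instance, round $t$, local arm $i$, integer $n\ge1$ and $\iota>0$,*

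$$\mathbb P\big(n_{t,i}=n,\ |M_{t,i}|>\sqrt{2\sigma^2n\iota}\big)\le2e^{-\iota}.$$

*Proof.* Apply Markov's inequality to the supermartingale $\exp(\lambda M_{t,i}-\lambda^2\sigma^2n_{t,i}/2)$ with $\lambda=\pm\sqrt{2\iota/(\sigma^2n)}$. ∎

**Lemma 17 (Abbasi-Yadkori, Pál and Szepesvári 2011).** *In the linear model, let $\Sigma_t=I+\sum_{s<t}a_sa_s^\top$ and $\hat\theta_t=\Sigma_t^{-1}\sum_{s<t}o_sa_s$. For any policy and instance, with probability at least $1-\delta$,*

$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le\beta:=1+\sqrt{2\log(1/\delta)+d\log(1+T/d)}\qquad\text{for all }t\le T.$$

*Moreover, $\sum_{t\le T}\|a_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T/d)$ always.*

**Lemma 18 (Bernstein).** *With probability at least $1-2e^{-\iota}$, the average of $n$ i.i.d. variables in $[0,H]$ with standard deviation $\varsigma$ is within $\varsigma\sqrt{2\iota/n}+H\iota/n$ of its mean.*
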